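# Sensitivity analysis of parabolic monotone inclusions without assumptions on the free boundary

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the parabolic variational inequality of the second kind $\partial_tu-\Delta u+\beta(u)\ni f$ in $n$ space dimensions, where $\beta$ is a bounded maximal monotone step graph with finitely many jumps. We prove that the solution map is directionally differentiable in $L^2$ at every $f\in L^2\cap L^\infty_{\rm loc}$ with $\partial_tf\in L^p_{\rm loc}$ for some $p>1+n/2$. All $L^2$ perturbations of $f$ are allowed, together with all $L^2$ perturbations of the initial value that vanish where that value equals a jump point. No regularity of the free boundary, transversality or strict complementarity is assumed. For a dense set of directions, the derivative is characterized as the unique solution of a linearized inclusion containing a surface potential, multiplicative jumps in time and unilateral constraints. Examples show that boundedness of $f$ alone is not enough, and that $\beta$ cannot be replaced by an arbitrary proto-differentiable graph. We apply the result to semilinear inclusions in which both operators depend on a parameter.

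**AMS Subject Classifications:** 49J53; 49J40; 49K40; 35K86; 35R35; 47H05.

**Key words and phrases:** sensitivity analysis; evolution inclusions; proto-differentiability; semi-differentiability; variational inequalities of the second kind; heat potentials.

## 1 Introduction

Adly and Rockafellar [1] showed that the solution of a parametrized, strongly monotone inclusion can be differentiated when its single-valued part is semi-differentiable and its set-valued part has a maximal monotone proto-derivative. For a fixed operator, the second hypothesis is equivalent to directional differentiability of the resolvent [18]. The main difficulty in applications to partial differential equations is therefore to verify it.

For stationary obstacle problems this goes back to Mignot [15] and Haraux [11]. Stationary inequalities of the second kind, with an $L^1$ term, were treated by De los Reyes and Meyer [7], Hintermüller and Surowiec [12], and Christof and Meyer [6], under assumptions on the zero set of the solution. The last of these papers shows that the derivative contains a surface integral over that set.

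Less is known for evolution problems. Jarušek, Krbec, Rao and Sokołowski [13] considered the scalar parabolic Signorini problem. Christof [5] treated unilateral obstacle problems through the pointwise convexity of their solution maps, and Blomeyer and Christof [2] recently settled the bilateral case. Brokate and Christof [4] proved that the sweeping process on a convex polyhedron is directionally differentiable at all inputs exactly when the polyhedron is non-obtuse. In particular, an evolution need not inherit the proto-differentiability of the operator that drives it.

These works all concern normal cones, and we know of no corresponding result for parabolic inequalities of the second kind. In that case the solution can cross a discontinuity of the nonlinearity, and the solution map is neither convex nor concave.

Throughout, $\Omega$ is a bounded open subset of $\mathbb R^n$ or the flat $n$-torus (where $H_0^1=H^1$). We put $Q=\Omega\times(0,T)$ and $L=\partial_t-\Delta$, and study the problem
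$$
Lu+q=f,\qquad q\in\beta(u)\ \text{ a.e. in }Q,\qquad u\in L^2(0,T;H_0^1(\Omega)),\qquad u(0)=u_0. \tag{1.1}
$$
Our assumptions are the following.

(i) $\beta$ is the subdifferential of a convex piecewise affine function $\mathbb R\to\mathbb R$. Its jump set is $J=\{a_1<\dots<a_N\}$, and $\beta(a_i)=[b_{i-1},b_i]$.

(ii) $u_0\in L^2(\Omega)$.

(iii) $f\in L^2(Q)\cap L^\infty_{\rm loc}(Q)$, and $\partial_tf\in L^p_{\rm loc}(Q)$ for some $p\in(1+n/2,\infty)$.

The model case $\beta=\operatorname{Sign}$ arises in temperature control [8] and is also known as the parabolic two-phase obstacle problem [17]. Problem (1.1) has a unique solution $u=S(f,u_0)$ for all square integrable data [3].

Our main result, Theorem 3.1, states that under (i)–(iii) the map $S$ is directionally differentiable at $(f,u_0)$ in every direction $(h,h_0)\in L^2(Q)\times\mathcal E$, where
$$
\mathcal E=\{h_0\in L^2(\Omega): h_0=0\text{ a.e. on }\{u_0\in J\}\}.
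$$
For a dense set of directions, the derivative is the unique solution of an equation $Lw+\mu=h$, in which $\mu$ is a measure carried by $\{u\in J\}$ and monotonically related to $w$. As a consequence, the space-time operator $L+\beta$ satisfies the proto-differentiability hypothesis of [1] at $(u,f)$.

The main obstacle is the set where $u\in J$ and the first derivatives of $u$ vanish. This set may be fractal, and infinitely many components of either phase may accumulate on it. We prove a zero-one law there (Proposition 3.1). Wherever it is possible for perturbations of a given sign to be absorbed on this set, they are absorbed completely, along every sequence of difference quotients.

Section 2 contains the potential theory that we need. The main theorem and two counterexamples are in Section 3. Section 4 treats simultaneous perturbations of the operators and the data, and Section 5 lists some remaining questions.

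## 2 Background on monotone inclusions and heat potentials

For $P=(x,t)$ and $Y=(y,s)$ we write
$$
Q_r(P)=B_r(x)\times(t-r^2,t+r^2),\qquad \Pi_r(P)=\overline B_r(x)\times[t-2r^2,t-r^2],\qquad r\cdot Y=(ry,r^2s).
$$
The $Q_r$ are the balls of the parabolic metric. We set $\alpha=2-(n+2)/p>0$. The heat kernel $\Gamma$ is extended by $0$ for $t\le0$, which makes it lower semicontinuous. Convergence of measures is always vague convergence.

Two solutions of (1.1) satisfy the standard estimates
$$
\begin{aligned}
\|u(t)-u'(t)\|_{L^e}&\le\|u_0-u_0'\|_{L^e}+\int_0^t\|f-f'\|_{L^e}\,ds\qquad(e=2,\infty),\\
\|u-u'\|_{L^2(0,T;H^1_0)}&\le C\big(\|u_0-u_0'\|_{L^2}+\|f-f'\|_{L^2(Q)}\big).
\end{aligned}\tag{2.1}
$$

The rest of this section is local, so it also applies on the torus. We use the interior estimates for the Laplace and heat equations [10, 14]. If $Lz\in L^\infty_{\rm loc}$, then $\partial_tz,D^2z\in L^2_{\rm loc}$, and $z,\nabla z$ are locally Hölder continuous. If $z\ge0$ and $Lz\le g$, then
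$$
\operatorname*{ess\,sup}_{Q_r}z\le C\big(r^{-n-2}\|z\|_{L^1(Q_{2r})}+r^\alpha\|g\|_{L^p(Q_{2r})}\big).\tag{2.2}
$$
When $\partial_tz,D^2z\in L^2_{\rm loc}$, we have $Lz=0$ a.e. on $\{z=0\}$. Together with Kato's inequality, this gives
$$
Lz=g-m,\quad zm\ge0\qquad\Longrightarrow\qquad Lz^\pm+m^\pm\le g^\pm.\tag{2.3}
$$
We call $z$ a *subsolution* if $Lz\le g$ for some $g\in L^p_{\rm loc}$.

**Definition 2.1** *Let $\mathcal P$ be the set of nonnegative Radon measures $\nu$ on $Q$ such that $\Gamma*(\nu|_K)$ is bounded for every compact $K\subset Q$. Let $\mathcal D$ be the space of functions $z\in L^\infty_{\rm loc}(Q)$ such that $Lz$ is a measure with $|Lz|\in\mathcal P$. A family is bounded in $\mathcal P$, or in $\mathcal D$, if these local bounds are uniform.*

Limits of sequences bounded in $\mathcal P$ belong to $\mathcal P$, by lower semicontinuity. Let $\nu\in\mathcal P$, let $P$ range over a compact set and let $r$ be small. Evaluating the potential at $(x,t+2r^2)$ and at $P$, we obtain
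$$
\nu(Q_r(P))\le Cr^n,\qquad \lim_{r\to0}r^{-n}\nu(\Pi_r(P))=0,\qquad\sum_{k\ge k_0}8^{kn}\nu(\Pi_{8^{-k}}(P))<\infty.\tag{2.4}
$$
By Fubini's theorem, the adjoint potential $\int_K\Gamma(P'-P)\,d\nu(P')$ is finite at $\nu$-a.e. $P$. At such a point the set $B_r(x)\times\{s:r^2\le|s-t|\le Rr^2\}$ has measure $o(r^n)$. Hence
$$
\limsup_{r\to0}r^{-n}\nu\big(B_r(x)\times(t-Rr^2,t+Rr^2)\big)\le C\qquad\text{for $\nu$-a.e. $P$ and all }R\ge1,\tag{2.5}
$$
with $C$ independent of $R$.

Functions in $\mathcal D$ may jump in time, so we need their values on both sides of a jump. The next three lemmas belong to the theory of parabolic potentials; compare Pierre [16]. We prove them in the form used below.

**Lemma 2.1**

(a) *If $z\in L^\infty_{\rm loc}$, $\nu\ge0$ and $Lz+\nu\le g\in L^p_{\rm loc}$, then $z\in\mathcal D$ and $\nu\in\mathcal P$. The bounds depend only on the local norms of $z$ and $g$.*

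(b) *A bounded family in $\mathcal D$ is relatively compact in $L^1_{\rm loc}$, and its gradients are bounded in $L^2_{\rm loc}$.*

(c) *Every $z\in\mathcal D$ has at every point a past value $\hat z(P)$, such that $z(P+r\cdot Y)\to\hat z(P)$ in $L^1_{\rm loc}(\{s<0\})$ as $r\to0$. We have $\hat z=z$ a.e. If $z$ is a subsolution, then $\hat z$ is upper semicontinuous.*

**Proof.** For $0\le\zeta\in C_c^\infty(Q)$,
$$
\zeta z=\Gamma*(\zeta Lz)+\Gamma*\big((\partial_t\zeta+\Delta\zeta)z\big)-2\nabla\Gamma*(z\nabla\zeta).\tag{2.6}
$$
The last two terms are continuous and are bounded in terms of the local supremum of $|z|$. They are caloric on open sets where $\zeta=1$. Since $p>1+n/2$, the function $\Gamma*(\zeta g)$ is also bounded and continuous.

In (a), put $\kappa=g-Lz\ge\nu$. By (2.6), $\Gamma*(\zeta\kappa)$ is bounded a.e., hence everywhere by lower semicontinuity.

Part (b) follows from (2.6), the local integrability of $\Gamma$ and $\nabla\Gamma$, and Caccioppoli's inequality for bounded supercaloric functions.

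For (c) it suffices to consider a bounded potential $U=\Gamma*\kappa$ with $\kappa\ge0$. It is lower semicontinuous, and
$$
\int\Gamma(x-y,s)U(y,t-s)\,dy\le U(P)\qquad(s>0).
$$
The corresponding Gaussian means of $|U-U(P)|$ therefore tend to zero with $s$, and so $\hat U=U$. A subsolution is locally a continuous function minus such a potential. ■

Fix a nonnegative mollifier $\varrho$ supported in $\{s>0\}$, and put $z_r(P)=\int z(P+r\cdot Y)\varrho(Y)\,dY$.

**Lemma 2.2** *For $z\in\mathcal D$ and $\nu\in\mathcal P$, the functions $z_r$ converge weakly-$*$ in $L^\infty_{\rm loc}(\nu)$ to a future value $\check z$. For $y,z\in\mathcal D$,*
$$
L(yz)+2\nabla y\cdot\nabla z=\check z\,Ly+\hat y\,Lz,\qquad\qquad(\check z-\hat z)\,Lz\ge0.\tag{2.7}
$$
*If $z$ is a subsolution, then $\check z\le\hat z$.*

**Proof.** For a test function $\psi$,
$$
\langle L(yz_r)+2\nabla y\cdot\nabla z_r,\psi\rangle=\int\psi z_r\,dLy+\int\Big(\int(\psi y)(P-r\cdot Y)\varrho(Y)\,dY\Big)dLz(P).
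$$
The left side converges as $r\to0$. The last term tends to $\int\psi\hat y\,dLz$ by dominated convergence. Taking $y=\Gamma*(\nu|_K)$ proves that $\check z$ exists, and the product formula follows. The last assertion of the lemma is a consequence of upper semicontinuity.

Locally, $z$ is a continuous function plus $U_1-U_2$, where $U_i=\Gamma*\kappa_i$ and the measures $\kappa_i\in\mathcal P$ are mutually singular. Exchanging the two factors in the product formula gives
$$
(\check U_1-\hat U_1)\kappa_2=(\check U_2-\hat U_2)\kappa_1.
$$
Both sides must then vanish. Thus $(\check z-\hat z)Lz=\sum_i(\check U_i-\hat U_i)\kappa_i$, which is nonnegative because each $-U_i$ is a subsolution. ■

The operation $z\mapsto\check z$ is linear, preserves order and is compatible with changes of $\nu$. We have $\check z=z$ if $z$ is continuous or $\nu$ is absolutely continuous. With $\bar z=(\hat z+\check z)/2$, formula (2.7) yields
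$$
Lz^2+2|\nabla z|^2=2\bar z\,Lz.\tag{2.8}
$$
Moreover,
$$
\check z\ \text{ lies between $0$ and $\hat z$ whenever $z^+$ and $z^-$ are subsolutions.}\tag{2.9}
$$

**Lemma 2.3** *Let $z^k\to z$ a.e., where the $z^k$ are locally uniformly bounded and $Lz^k\le C$. Let $\nu_k\to\nu$, where $(\nu_k)$ is bounded in $\mathcal P$. If one of the two sequences is constant, then*
$$
\int\psi\check z\,d\nu\le\liminf_k\int\psi\check z^k\,d\nu_k\qquad\text{for all }0\le\psi\in C_c(Q).
$$

**Proof.** Put $U^k=\Gamma*(\psi\nu_k)$ and $\kappa_k=C-Lz^k\ge0$. Let $\zeta\ge0$ be a cutoff equal to $1$ on the support of $\psi$. By (2.7),
$$
\int\psi\check z^k\,d\nu_k=\langle L(z^kU^k)+2\nabla z^k\cdot\nabla U^k-CU^k,\zeta\rangle+\iint\Gamma(P-P')\zeta(P)\psi(P')\,d\kappa_k(P)\,d\nu_k(P').
$$
The same identity holds for $z$ and $\nu$. The first term on the right converges, because one gradient is fixed and the other converges weakly. The second term is lower semicontinuous, because $\Gamma$ is. ■

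## 3 Sensitivity analysis of parabolic monotone inclusions

Let $(u,q)$ solve (1.1) under (i)–(iii), and put $v=\partial_tu$. We call a direction $(h,h_0)$ *regular* if $h,\partial_th\in L^\infty(Q)$ and $h_0\in\mathcal E\cap L^\infty(\Omega)$. For such a direction and $0<\tau\le1$, let $(u_\tau,q_\tau)$ be the solution with data $(f+\tau h,u_0+\tau h_0)$.

**Lemma 3.1** *The functions $u$ and $\nabla u$ are locally Hölder continuous. We have $v\in\mathcal D$, $Lv^\pm\le|\partial_tf|$ and $|\partial_tq|\in\mathcal P$. On compact subsets of $Q$, $\Delta u(\cdot,t)$ is bounded uniformly in $t$. The corresponding bounds for $u_\tau$ are uniform in $\tau$.*

**Proof.** Since $Lu\in L^\infty_{\rm loc}$, the first assertion holds and $v\in L^2_{\rm loc}$. By monotonicity of $\beta$, we can apply (2.3) to difference quotients of $u$ in time. In the limit, $Lv^\pm\le|\partial_tf|$. Thus $v$ is locally bounded by (2.2), and it belongs to $\mathcal D$ by Lemma 2.1. Finally, $\partial_tq=\partial_tf-Lv$ and $\Delta u=v+q-f$. The bound for $\Delta u(\cdot,t)$ extends to every $t$ by continuity of $u$. ■

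We divide the contact set $\Sigma=\{u\in J\}$ into three parts:
$$
\Sigma_1=\Sigma\cap\{\nabla u\ne0\},\qquad\Sigma_2=\Sigma\cap\{\nabla u=0,\ \hat v\ne0\},\qquad Z=\Sigma\cap\{\nabla u=0,\ \hat v=0\}.
$$
By (2.9), $\bar v\neq0$ on $\Sigma_2$. Since $|v|$ is a subsolution, $|\hat v|$ is upper semicontinuous, and therefore
$$
\lim_{r\to0}\ \operatorname*{ess\,sup}_{Q_r(P)}|v|=0\qquad\text{for every }P\in Z.\tag{3.1}
$$

Choose $\ell>0$ smaller than one third of each gap in $J$. Put $O_i=\{|u-a_i|<\ell\}$ and
$$
D_+=\bigcup_i\big(O_i\cap\{q<b_i\}\big),\qquad D_-=\bigcup_i\big(O_i\cap\{q>b_{i-1}\}\big).
$$
Under a uniformly small change of $u$, the multiplier $q$ can increase only on $D_+$ and can decrease only on $D_-$.

Consider sequences of nonnegative functions that are bounded in $\mathcal P$ and vanish outside $D_\pm$. We denote by $\mathcal M_\pm$ the set of restrictions to $Z$ of their limit measures. These two cones do not depend on the direction of perturbation.

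**Definition 3.1 (Linearized inclusion)** *Let $(h,h_0)$ be regular. A function $w\in\mathcal D\cap L^\infty(Q)\cap L^2(0,T;H_0^1)$ solves the linearized inclusion if $\operatorname*{ess\,lim}_{t\to0}w(t)=h_0$ in $L^2(\Omega)$, the measure $\mu=h-Lw$ is carried by $\Sigma$, and the following conditions hold.*

(L1) *On $\Sigma_1\cap\{u=a_i\}$, with $w$ understood as a trace,*
$$
\mu=(b_i-b_{i-1})\,\frac{w}{|\nabla u|}\,d\mathcal H^{n-1}dt.
$$

(L2) *On $\Sigma_2$, we have $\mu=(\bar w/\bar v)\,\partial_tq$.*

(L3) *On $Z$, we have $\mu|_Z\in\mathcal M_+-\mathcal M_-$ and $\check w\,\mu|_Z=0$. Moreover, $\pm\check w\le0$ holds $\nu$-a.e. for every $\nu\in\mathcal M_\pm$.*

Fix a regular direction, and set $w_\tau=(u_\tau-u)/\tau$ and $m_\tau=(q_\tau-q)/\tau$. By (2.1), $(w_\tau)$ is bounded in $L^\infty(Q)\cap L^2(0,T;H_0^1)$. From $Lw_\tau=h-m_\tau$ and $w_\tau m_\tau\ge0$ we obtain
$$
Lw_\tau^\pm+m_\tau^\pm\le C,\qquad Lw_\tau^2+2|\nabla w_\tau|^2\le C.\tag{3.2}
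$$
By Lemma 2.1, the families $m_\tau^\pm$ and $|\nabla w_\tau|^2$ are bounded in $\mathcal P$. Every sequence $\tau\to0$ therefore has a subsequence along which
$$
w_\tau\to w\ \text{ a.e. and weakly in }L^2(0,T;H_0^1),\qquad m_\tau^\pm\to\mu_\pm,\qquad|m_\tau|+|\nabla w_\tau|^2\to\sigma.\tag{3.3}
$$
Until the proof of Theorem 3.1, $\tau$ runs through one such subsequence.

We have $\sigma\in\mathcal P$, $Lw^\pm\le C$ and $Lw=h-\mu$, where $\mu=\mu_+-\mu_-$. Also $|\mu|+|\nabla w|^2\le\sigma$. Since $u_\tau\to u$ uniformly, the measures $\mu_\pm$ are carried by $\Sigma$, and $\mu_\pm|_Z\in\mathcal M_\pm$.

In local arguments we work in a fixed compact subset of some $O_i$, and constants may depend on this set. After an affine change of $u$, $q$ and $f$, we may then assume that $a_i=0$ and $\beta=\operatorname{Sign}$.

**Lemma 3.2** *The function $w$ satisfies* (L1) *and* (L2). *On $\Sigma_2$, the measure $\partial_tq/\bar v$ is nonnegative.*

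**Proof.** Near a point of $\Sigma_1$ we may assume that $\partial_nu>0$. Since $\nabla u_\tau\to\nabla u$ locally uniformly, the zero sets of $u$ and $u_\tau$ are graphs $x_n=g(x',t)$ and $x_n=g_\tau(x',t)$. The mean value theorem gives
$$
\frac{g-g_\tau}{\tau}=\frac{w_\tau}{\partial_nu}(x',g,t)+o(1)
$$
uniformly. For a test function $\psi$ it follows that
$$
\int\psi m_\tau=\frac2\tau\iint\int_{g_\tau}^{g}\psi\,dx_n\,dx'dt=2\iint\frac{\psi w_\tau}{\partial_nu}(x',g,t)\,dx'dt+o(1).
$$
The trace on this graph is a bounded linear map on $L^2(0,T;H^1)$. Weak convergence now gives (L1).

For (L2), we compare $u_\tau$ with time translates of $u$ and use Minty's argument. Let $c\in\mathbb Q$, and put
$$
d_\tau=\frac{u_\tau-u(\cdot,t+c\tau)}\tau,\qquad h_\tau=h-\frac{f(\cdot,t+c\tau)-f}\tau.
$$
Monotonicity gives $Ld_\tau^2+2|\nabla d_\tau|^2\le2d_\tau h_\tau$. Hence the limit $d=w-cv$ satisfies
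$$
Ld^2+2|\nabla d|^2\le2d\,(h-c\,\partial_tf).
$$
Since $Ld=h-c\,\partial_tf-(\mu-c\,\partial_tq)$, formula (2.8) yields
$$
(\bar w-c\bar v)(\mu-c\,\partial_tq)\ge0.\tag{3.4}
$$
Pass to densities with respect to $|\mu|+|\partial_tq|$. Almost everywhere, (3.4) holds for all rational $c$, and thus for all real $c$. Where $\bar v\ne0$, the first factor changes sign at $c=\bar w/\bar v$, so the second factor vanishes at that value. This is (L2). Letting $c\to\infty$ proves the last assertion. ■

**Lemma 3.3** *We have $\operatorname*{ess\,lim}_{t\to0}w(t)=h_0$ in $L^2(\Omega)$.*

**Proof.** Let $z=\psi\,\eta(u)$, with $\psi\in C_c^\infty(\Omega)$ and $\eta\in C_c^\infty(\mathbb R\setminus J)$. For small $\tau$ we have $m_\tau z=0$, and so
$$
\frac d{dt}\int_\Omega w_\tau z=\int_\Omega\Big(hz-\nabla w_\tau\cdot\nabla z+(f-q)w_\tau\psi\eta'(u)-\nabla u\cdot\nabla\big(w_\tau\psi\eta'(u)\big)\Big).
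$$
By the bounds on $w_\tau$, the integral of the right side over $(0,t)$ tends to $0$ with $t$, uniformly in $\tau$. Since $z(t)\to z(0)$ in $L^2$, we obtain $\operatorname*{ess\,lim}_{t\to0}\int w(t)z(0)=\int h_0z(0)$.

The functions $z(0)$ span a dense subspace of $\mathcal E$. Hence $\int w(t)h_0\to\|h_0\|_{L^2}^2$. The conclusion follows because $\|w(t)\|_{L^2}\le\|h_0\|_{L^2}+Ct$ by (2.1). ■

We turn to the critical set $Z$. Since $q_\tau\to q$ in $L^1_{\rm loc}$, we have $q=1$ a.e. on $\{u=0,\ w>0\}$. Thus
$$
\frac{1-q}2=\mathbf 1_{\{u<0\}}\qquad\text{a.e. on }\{w>0\}.\tag{3.5}
$$
Fix $0\le\zeta\in C_c^\infty(B_1)$ with integral $1$ and with $\zeta>0$ on $\overline B_{3/4}$. For $P=(x,t)$, define
$$
F(x,s,r)=\int\zeta(y)\,\frac{1-q(x+ry,s)}2\,dy,\qquad\omega(P,r)=\frac1{2r^2}\int_{t-r^2}^{t+r^2}F(x,s,r)\,ds,
$$
$$
\lambda(P,r)=1+r^{-2}\sup_{Q_{2r}(P)}|u|.
$$
The function $\omega$ is continuous and takes values in $[0,1]$. It measures the proportion of the lower phase. By the interior gradient estimate on time slices, $|\nabla u|\le C\lambda(P,r)\,r$ on $\Pi_r(P)$.

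Suppose that $R\geq1$ and that $|v|\le\varepsilon$ on $B_r(x)\times(t-Rr^2,t+Rr^2)$. Insert $q=f+\Delta u-v$ into $F$ and move the Laplacian onto $\zeta$. Estimating the variation of each term in time gives
$$
|F(x,s,r)-\omega(P,r)|\le CR(\varepsilon+r^\alpha)\qquad\text{for a.e. $s$ with }|s-t|<Rr^2.\tag{3.6}
$$

The next lemma treats the scales at which one phase dominates.

**Lemma 3.4** *There are $\theta_0\in(0,\frac12)$ and $C_0\ge1$ such that*
$$
\lambda(P,r/8)\le\tfrac14\lambda(P,r)+C_0
$$
*whenever $u(P)\le0$ and $\omega(P,r)\le\theta_0$, or $u(P)\ge0$ and $\omega(P,r)\ge1-\theta_0$.*

**Proof.** By symmetry we consider only the first case. On some time slice of $Q_r(P)$, the set $\{u<0\}\cap B_{3r/4}(x)$ has measure at most $C\theta_0r^n$. On that slice $\Delta u^-\ge-C$. The mean value inequality gives $u^-\le K$ on $B_{r/2}(x)$, where $K=C(\theta_0\lambda(P,r)+1)r^2$.

Because $v$ is bounded, the same inequality holds at time $t$ after increasing $C$. Apply Harnack's inequality to $u(\cdot,t)+K$, which has bounded Laplacian and is at most $K$ at $x$. It gives $|u|\le CK$ on $B_{r/4}(x)\times\{t\}$, and hence on $Q_{r/4}(P)$. It remains to choose $\theta_0$ small. ■

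At the other scales, a positive perturbation forces $\sigma$ to have mass.

**Lemma 3.5** *For every $\delta>0$ and $\theta\in(0,\frac12)$ there are $\varepsilon,c>0$ with the following property. Suppose that $r\le c$, that $|v|\le\varepsilon$ a.e. on $Q_{2r}(P)$, and that $\theta\le\omega(P,r)\le1-\theta$.*

(a) *If $|\{w<2\delta\}\cap\Pi_r(P)|\le\varepsilon|\Pi_r|$, then $\sigma(\Pi_r(P))\ge c\,r^n/\lambda(P,r)$.*

(b) *If $\hat w(P)\ge4\delta$, then $\sigma(Q_{2r}(P))\ge c\,r^n/\lambda(P,r)$.*

**Proof.** (a) Let $\eta(s)=\min\{1,(s-\delta)^+/\delta\}$, and put
$$
\chi_\tau=\eta(w_\tau)\min\{1,u^-/(\delta\tau)\}.
$$
On the set $\{-\delta\tau<u<0,\ w_\tau>\delta\}$ we have $u<0<u_\tau$, and thus $m_\tau=2/\tau$. Therefore
$$
\delta\,|\nabla\chi_\tau|\le|\nabla w_\tau|+|\nabla u|\,|m_\tau|.\tag{3.7}
$$
Moreover, $\chi_\tau\to\chi=\eta(w)\mathbf 1_{\{u<0\}}$ a.e. By (3.5), $\chi=(1-q)/2\in\{0,1\}$ on $\{w\ge2\delta\}$.

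On at least half of the time slices of $\Pi_r$, the set $\{w<2\delta\}$ occupies a proportion at most $2\varepsilon$. If $\varepsilon$ and $r$ are small, (3.6) gives $\theta/2\le F\le1-\theta/2$ on almost every slice. On the former slices, $\chi$ then takes each of the values $0$ and $1$ on a set of measure at least $c_n\theta r^n$.

Apply Poincaré's inequality to $\chi_\tau$ on each slice, integrate in time and use (3.7). With $\mathfrak s=r^{-n}\sigma(\Pi_r)$, we obtain
$$
\theta\le Cr^{-n-1}\liminf_{\tau\to0}\int_{\Pi_r}|\nabla\chi_\tau|\le\frac C\delta\big(\mathfrak s^{1/2}+\lambda(P,r)\,\mathfrak s\big).
$$
Since $\lambda\ge1$, this proves (a).

(b) It suffices to find $c'>0$ such that the conditions $r\le c'$, $\sigma(Q_{2r}(P))\le c'r^n$ and $\hat w(P)\ge4\delta$ imply the hypothesis of (a).

Suppose that this fails for $(P_k,r_k)$ with $c'=1/k$. The functions $w^k(Y)=w(P_k+r_k\cdot Y)$ are uniformly bounded on $Q_2(0)$, and there they satisfy
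$$
\|\nabla w^k\|_{L^2}\to0,\qquad|Lw^k|(Q_2(0))\to0,\qquad L(w^k)^\pm\le Cr_k^2.
$$
A subsequence therefore converges in $L^1$ to a constant $a$. Applying (2.2) to $(w^k-a^+)^+$ gives $4\delta\le a^+$. Hence $|\{w^k<2\delta\}\cap\Pi_1(0)|\to0$, a contradiction. ■

We can now prove the zero-one law. The measure $\nu$ in its statement need not be related to the direction $(h,h_0)$ or to the subsequence in (3.3).

**Proposition 3.1** *For every $\nu\in\mathcal M_\pm$, we have $\pm\check w\le0$ $\nu$-a.e.*

**Proof.** By symmetry we treat only the upper sign. Let $\nu$ be the limit of nonnegative functions $\nu_k$ that are bounded in $\mathcal P$ and vanish outside $D_+$. We must show that $\check w\le0$ holds $\nu$-a.e. on $Z$.

We may restrict attention to the part of $Z$ in a compact subset of one $O_i$. By (2.9), only points with $\hat w>0$ need to be considered.

*Step 1: at such points, one phase has full density.* Let $P\in Z$ with $\hat w(P)=4\delta>0$. Put $r_k=8^{-k}$ and $\lambda_k=\lambda(P,r_k)$. Since $\Delta u$ and $v$ are bounded, and $u$ and $\nabla u$ vanish at $P$, the logarithmic Lipschitz estimate for $\nabla u(\cdot,t)$ gives $\lambda_k\le Ck$.

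Call $k$ *mixed* if $\theta_0\le\omega(P,r_k)\le1-\theta_0$. By (3.1) and Lemma 2.1(c), Lemma 3.5(a) applies at every large mixed $k$. With (2.4), this gives
$$
\sum_{k\text{ mixed}}\frac1{\lambda_k}<\infty.\tag{3.8}
$$

Suppose that $\lambda_k>4C_0$ for all large $k$. Lemma 3.4 then gives $\lambda_{k+1}\le\lambda_k/2$ at unmixed indices, while $\lambda_{k+1}\le64\lambda_k$ always holds. Since $\lambda_k\ge1$, the mixed indices have lower density at least $1/7$. As $\lambda_k\le Ck$, this contradicts (3.8).

Thus $\lambda_k\le4C_0$ for arbitrarily large $k$. By (3.8), every sufficiently large index of this kind is unmixed, and Lemma 3.4 gives $\lambda_{k+1}\le4C_0$. By induction,
$$
\lambda(P,r)\le256\,C_0\qquad\text{for all small }r.\tag{3.9}
$$
Now apply Lemma 3.5(a) with an arbitrary $\theta$, together with (2.4). It follows that $\min\{\omega,1-\omega\}\to0$ as $r\to0$. By continuity in $r$, $\omega(P,r)$ tends either to $0$ or to $1$. We denote the two resulting Borel sets of points by $Z_0$ and $Z_1$.

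*Step 2: the set $Z_0$.* By Egorov's theorem, it suffices to consider a compact set $E\subset Z_0$ on which $\omega(\cdot,r)\to0$ uniformly. If $P'\in Q_{2r}(P)$, then $\omega(P,r)\le C\omega(P',4r)$. Hence there is $r_*>0$ such that
$$
\omega(P,r)<\theta_0\qquad\text{whenever $r\le r_*$ and $Q_{2r}(P)$ meets }E.\tag{3.10}
$$

Let $N_d$ be the open parabolic $d$-neighborhood of $E$, where $d<r_*$. Take $P\in N_d$ with $u(P)<0$. Then $\omega(P,r)=1$ for small $r$, so there is a largest $r(P)\le r_*$ with $\omega(P,r(P))\ge\theta_0$. By (3.10),
$$
r(P)\le d/2,\qquad\omega(P,r(P))=\theta_0,\qquad Q_{2r(P)}(P)\subset N_{2d}\setminus E.
$$
Lemma 3.4 applies at each radius $8^jr(P)\le r_*$. Iterating downwards from the largest of these radii gives $\lambda(P,r(P))\le C$, where $C$ depends on $r_*$ but not on $P$ or $d$.

Fix $\delta>0$ and put
$$
G=\{P\in N_d:u(P)<0,\ \hat w(P)>4\delta\}.
$$
By (3.1) and compactness, $v$ is uniformly small on $N_{2d}$ when $d$ is small. Lemma 3.5(b) then gives
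$$
r(P)^n\le C\,\sigma\big(Q_{2r(P)}(P)\big)\qquad(P\in G).
$$
By Vitali's lemma, there are points $P_j\in G$ such that the cylinders $Q_{2r(P_j)}(P_j)$ are disjoint and the cylinders $Q_{10r(P_j)}(P_j)$ cover $G$. Using (2.4), we get for every $k$
$$
\nu_k(G)\le C\sum_jr(P_j)^n\le C\,\sigma(N_{2d}\setminus E).
$$

The function $\phi=(w-4\delta)^+$ satisfies $L\phi\le C$. By (3.5), $\phi\nu_k=0$ a.e. on $N_d\setminus G$. Apply Lemma 2.3 with a function $\psi\in C_c(N_d)$ such that $\mathbf 1_E\le\psi\le1$. This yields
$$
\int_E\check\phi\,d\nu\le C\,\sigma(N_{2d}\setminus E).
$$
The right side tends to $0$ with $d$. Hence $\check w\le4\delta$ holds $\nu$-a.e. on $E$, for every $\delta>0$.

*Step 3: the set $Z_1$.* We show that $w_\tau^+\to0$ in $\nu$-measure on $Z_1$. By Lemmas 3.1 and 2.1(b), $\partial_tu_\tau\to v$ in $L^1_{\rm loc}$. Applying (2.2) to $|\partial_tu_\tau|$ and using (3.1), we find
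$$
\lim_{r\to0}\ \limsup_{\tau\to0}\ \operatorname*{ess\,sup}_{Q_r(P)}|\partial_tu_\tau|=0\qquad(P\in Z).\tag{3.11}
$$

Fix $\delta\in(0,1)$ and $R\ge1$, and let $P=(x,t)\in Z_1$. For small $\tau$, (3.9) gives $|u_\tau|\le C\tau$ on $Q_{2\sqrt\tau}(P)$. Consequently $|\nabla u_\tau(\cdot,t)|\le C_1\sqrt\tau$ on $B_{\sqrt\tau}(x)$, with $C_1\ge1$ independent of $P$. Put
$$
\rho=\frac{\delta\sqrt\tau}{2C_1},\qquad K_\tau(P)=B_\rho(x)\times(t-R\rho^2,t+R\rho^2).
$$
Let $K_\tau^*(P)$ be the concentric cylinder with twice the radius and twice the height.

Suppose that $w_\tau(P)\ge\delta$ and that $\tau$ is small, depending on $P$, $\delta$ and $R$. Then $u_\tau\ge\delta\tau/2$ on $B_\rho(x)\times\{t\}$. By (3.11), $u_\tau>0$ on $K_\tau(P)$, and so $m_\tau=(1-q)/\tau$ there. Since $P\in Z_1$, (3.1) and (3.6) give $F(x,s,\rho)\ge1/2$ on almost every slice of this cylinder. Hence
$$
\int_{K_\tau(P)}|m_\tau|\ge cR\rho^{n+2}/\tau=c'\delta^2R\rho^n.
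$$
In view of (2.5), for $\nu$-a.e. $P\in Z_1$ and all sufficiently small $\tau$,
$$
w_\tau(P)\ge\delta\quad\Longrightarrow\quad\nu(K_\tau^*(P))\le\frac C{\delta^2R}\int_{K_\tau(P)}|m_\tau|,\tag{3.12}
$$
where $C$ is independent of $P$ and $R$.

Let $E_l$ be the set of points of $Z_1$ at which (3.12) holds for all $\tau\le1/l$ in our sequence. For such a $\tau$, take a maximal disjoint family of cylinders $K_\tau(P)$ centered in $E_l\cap\{w_\tau\ge\delta\}$. The corresponding cylinders $K_\tau^*(P)$ cover this set. Since $(m_\tau)$ is bounded in $L^1_{\rm loc}$, its $\nu$-measure is at most $C/(\delta^2R)$.

Letting first $l\to\infty$ and then $R\to\infty$, we conclude that $\nu(Z_1\cap\{w_\tau\ge\delta\})\to0$. Therefore $\int_{Z_1}w_\tau^+\,d\nu\to0$.

Finally, apply Lemma 2.3 to the continuous functions $w_\tau^+$ and the fixed measure $\nu|_{Z_1}$. The future value of $w^+$ vanishes $\nu$-a.e. on $Z_1$, and so $\check w\le0$ there. ■

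**Theorem 3.1** *Assume* (i)–(iii). *For every $(h,h_0)\in L^2(Q)\times\mathcal E$, the limit*
$$
D_sS(f,u_0)(h,h_0)=\lim_{\substack{\tau\downarrow0\\(h',h_0')\to(h,h_0)}}\frac{S(f+\tau h',u_0+\tau h_0')-S(f,u_0)}\tau\tag{3.13}
$$
*exists strongly in $L^2(Q)$ and weakly in $L^2(0,T;H_0^1(\Omega))$. Here $(h',h_0')$ converges in $L^2(Q)\times L^2(\Omega)$, and the limit is Lipschitz continuous in $(h,h_0)$.*

*If the direction is regular, this limit is the unique solution of the linearized inclusion of Definition 3.1.*

**Proof.** Let the direction be regular, and let $w$ be a limit as in (3.3). By Lemmas 3.2 and 3.3 and Proposition 3.1, the only condition of Definition 3.1 still to be checked is $\check w\,\mu|_Z=0$.

Since $\mu_\pm|_Z\in\mathcal M_\pm$, Proposition 3.1 gives $\check w\,\mu|_Z\le0$. Taking $c=0$ in (3.4) gives $\bar w\mu\ge0$, and then (2.9) gives $\check w\mu\ge0$. Thus $w$ is a solution.

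To prove uniqueness, let $w,w'$ be any two solutions, with measures $\mu,\mu'$. Put $d=w-w'$, so that $Ld=-(\mu-\mu')$. We claim that
$$
\bar d\,(\mu-\mu')\ge0.\tag{3.14}
$$
On $\Sigma_1$, both $\hat d$ and $\check d$ coincide with the trace of $d$, because one-sided mollifications converge locally in $L^2(0,T;H^1)$. There (3.14) follows from (L1). On $\Sigma_2$ it follows from (L2) and Lemma 3.2. On $Z$, condition (L3) gives
$$
\check d\,(\mu-\mu')=-\check w\mu'-\check w'\mu\ge0,
$$
while (2.7) gives $(\hat d-\check d)(\mu-\mu')\ge0$. This proves (3.14).

By (2.8), $Ld^2\le0$. The function $d^2$ is nonnegative, belongs to $L^2(0,T;H_0^1)$ and has initial value $0$. The weak maximum principle gives $d=0$.

All subsequential limits therefore coincide, and the whole family $(w_\tau)$ converges. Regular directions are dense in $L^2(Q)\times\mathcal E$, so the remaining assertions follow from (2.1). ■

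**Remark 3.1** If $\{u_0\in J\}$ is a null set, then $\mathcal E=L^2(\Omega)$. In particular, the trajectory map of the semigroup generated by $\Delta-\beta$ is semi-differentiable at every such $u_0$, as a map from $L^2(\Omega)$ to $L^2(Q)$.

**Remark 3.2** For any fixed $u_0$, the operator $\mathcal B=S(\cdot,u_0)^{-1}$ is the maximal monotone realization of $L+\beta$ in $L^2(Q)$. By (3.13), the graphs of its difference quotients at $(u,f)$ converge to the graph of $\big(D_sS(f,u_0)(\cdot,0)\big)^{-1}$. This is the inverse of a continuous, everywhere defined monotone map, so it is maximal monotone. Thus $\mathcal B$ satisfies hypothesis (iii) of [1, Theorem 3.1].

**Remark 3.3** Condition (L2) extends the saltation rule for discontinuous ordinary differential equations [9]. For instance, consider a spatially constant solution on the torus that crosses zero, with $\beta=\operatorname{Sign}$ and $f=3$. At the crossing, $\hat v=4$ and $\check v=2$, and (L2) reads $\check w=\hat w/2$.

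We end the section with two examples on the circle. The first shows that time regularity cannot simply be omitted from (iii).

**Example 3.1** Let $\beta=\operatorname{Sign}$, $T=2$ and $g(t)=4+\sin\log(1-t)$. Take $f=g-1$ on $(0,1)$, $f=1$ on $(1,2)$, and $u_0=-\int_0^1g$. The solution is spatially constant. It reaches $0$ at $t=1$ and stays there.

Let $h_0=0$, and let $h=h(t)\ge0$ be smooth, supported in $(0,1/2)$, with integral $1$. The perturbed solution reaches $0$ at time $1-l$, where $\int_{1-l}^1g=\tau$. It then has speed $g-2$ until $t=1$ and is constant afterwards. For $t\ge1$ we obtain
$$
w_\tau=1-\frac{2l}\tau,\qquad\text{where}\qquad\frac\tau l=4+\frac{\sin\log l-\cos\log l}2.
$$
Hence $w_\tau$ has no limit, although $f$ is bounded.

The second example shows that proto-differentiability of the graph cannot replace (i).

**Example 3.2** Let $\beta(y)=(y^+)^{3/4}$, which is semialgebraic and everywhere proto-differentiable. Let $U$ be smooth and negative away from $0$, with $U(0)=0$ and
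$$
U(x)=-x^4\big(2+\sin\log\log(1/|x|)\big)
$$
near $0$. Then $u=U$ is a stationary solution for the Lipschitz function $f=-U''$.

Take $h=1$ and $h_0=0$. Then $0\le w_\tau\le T$ and $m_\tau=\tau^{-1}\beta(U+\tau w_\tau)$. This function is bounded by $C\tau^{-1/4}$ and is supported in $\{|x|\le C\tau^{1/4}\}$. By Duhamel's formula, $(w_\tau)$ is equicontinuous.

For $\kappa\in\{1,3\}$, take a uniformly convergent subsequence along which $2+\sin\log\log\tau^{-1/4}=\kappa$. The substitution $x=\tau^{1/4}y$ shows that its limit solves
$$
Lw+c\,\kappa^{-1/4}w(0,t)\,\delta_{x=0}=1,\qquad c=\int_{-1}^1(1-y^4)^{3/4}dy.
$$
If the two limits agreed, we would have both $w(0,\cdot)=0$ and $w=t$, which is impossible.

## 4 Application to parametrized semilinear inclusions

We now let the operators vary as well. For $\tau\in[0,\tau_0)$, let $u_\tau\in L^2(0,T;H_0^1)$ be the solution of
$$
Lu_\tau+A(\tau,u_\tau)+\gamma(\tau)q_\tau=\xi(\tau),\qquad q_\tau\in\beta(u_\tau),\qquad u_\tau(0)=\iota(\tau).\tag{4.1}
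$$
Here $\gamma(\tau)>0$ and $\gamma(0)=1$. The function $A:[0,\tau_0)\times\mathbb R\to\mathbb R$ satisfies
$$
|A(\tau,y)-A(\tau,y')|\le k|y-y'|,\qquad|A(\tau,y)-A(0,y)|\le k\tau(1+|y|).
$$
It need not be monotone. We write $(u,q)$ for the solution at $\tau=0$, and put $f=\xi(0)-A(0,u)$ and $u_0=\iota(0)$.

**Lemma 4.1** *If $\xi(0)$ satisfies assumption* (iii), *then so does $f$.*

**Proof.** Since $\beta$ is bounded, Kato's inequality shows that $e^{-kt}|u|$ is a subsolution. Thus $u$ is locally bounded, and so is $Lu$. Applying (2.3) to difference quotients in time gives
$$
L|\partial_tu|\le|\partial_t\xi(0)|+k|\partial_tu|.
$$
By (2.2), applied to $e^{-kt}|\partial_tu|$, the function $\partial_tu$ is locally bounded. Hence $A(0,u)$ and its time derivative are locally bounded. ■

**Theorem 4.1** *Let $\beta$, $\iota(0)$ and $\xi(0)$ satisfy* (i), (ii) *and* (iii), *respectively. Suppose in addition that:*

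(a) *$\xi$, $\iota$ and $\gamma$ are right-differentiable at $0$ in $L^2(Q)$, $L^2(\Omega)$ and $\mathbb R$, respectively, and $\iota'(0)\in\mathcal E$;*

(b) *the semi-derivative $D_sA(y)(e)=\lim_{\tau\downarrow0}\tau^{-1}\big(A(\tau,y+\tau e)-A(0,y)\big)$ exists for all $y,e\in\mathbb R$.*

*Then $\tau\mapsto u_\tau\in L^2(Q)$ is right-differentiable at $0$. Its derivative is the unique solution $w\in L^2(Q)$ of*
$$
w=D_sS(f,u_0)\big(\xi'(0)-D_sA(u)(w)-\gamma'(0)q,\ \iota'(0)\big).\tag{4.2}
$$

**Proof.** We have $u_\tau=S(f_\tau,\iota(\tau))$, where
$$
f_\tau=\xi(\tau)-A(\tau,u_\tau)-(\gamma(\tau)-1)q_\tau.
$$
By (2.1) and Gronwall's lemma, $u_\tau\to u$ and $f_\tau\to f$ in $L^2(Q)$. Inequality (2.3) gives
$$
L|u_\tau-u|+|q_\tau-q|\le|f_\tau-f|.
$$
It follows that $q_\tau\to q$ in $L^1_{\rm loc}$. Since $\beta$ is bounded, the convergence also holds in $L^2(Q)$.

Equip $L^2(Q)$ with the norm $\|e^{-\kappa t}z\|_{L^2(Q)}$, where $\kappa>k$. By (2.1), $S$ is $\kappa^{-1}$-Lipschitz in its first argument for this norm. The maps
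$$
\Phi_\tau(z)=\frac1\tau\Big[S\big(\xi(\tau)-A(\tau,u+\tau z)-(\gamma(\tau)-1)q_\tau,\ \iota(\tau)\big)-u\Big]
$$
are therefore contractions with constant $k/\kappa$. The fixed point of $\Phi_\tau$ is $(u_\tau-u)/\tau$.

By dominated convergence, Lemma 4.1 and Theorem 3.1, $\Phi_\tau$ converges pointwise to the map on the right side of (4.2). This limit is a contraction with the same constant. Hence the fixed points converge to its unique fixed point. ■

In particular, the differentiability assertion of Theorem 3.1 extends to every maximal monotone graph that is the sum of a step graph as in (i) and a Lipschitz function with one-sided derivatives everywhere. This covers all subdifferentials of convex piecewise linear-quadratic functions $\mathbb R\to\mathbb R$.

## 5 Concluding remarks

The derivative in Theorem 3.1 cannot be obtained by proto-differentiating $\beta$ pointwise almost everywhere. Conditions (L1) and (L2) act on Lebesgue null sets, and (L3) may do so as well. Even so, the linearized problem is again a monotone inclusion, as in the abstract theory of [1].

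Three questions remain open.

1. Assumption (iii) and Example 3.1 leave undecided the case of bounded data that are merely continuous in time. Our proof uses the local boundedness of $\partial_tu$.
2. We have not treated initial perturbations supported on a plateau $\{u_0=a_i\}$ of positive measure, where an initial layer can form.
3. Both the comparison with time translates and the zero-one law rely on the scalar semilinear structure. It would be of interest to find counterparts for vector-valued friction laws and for the two-phase Stefan problem.

## References

[1] S. Adly and R. T. Rockafellar. *Sensitivity analysis of maximally monotone inclusions via the proto-differentiability of the resolvent operator.* Math. Program., 189:37–54, 2021.

[2] S. Blomeyer and C. Christof. *Directional differentiability for the solution map of the bilateral parabolic obstacle problem.* arXiv:2609.12979, 2026.

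[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] M. Brokate and C. Christof. *Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets.* arXiv:2503.17740, 2025.

[5] C. Christof. *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities.* SIAM J. Control Optim., 57:192–218, 2019.

[6] C. Christof and C. Meyer. *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind.* Set-Valued Var. Anal., 27:469–502, 2019.

[7] J. C. De los Reyes and C. Meyer. *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind.* J. Optim. Theory Appl., 168:375–409, 2016.

[8] G. Duvaut and J.-L. Lions. *Inequalities in Mechanics and Physics.* Springer, 1976.

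[9] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, second edition, 1983.

[11] A. Haraux. *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities.* J. Math. Soc. Japan, 29:615–631, 1977.

[12] M. Hintermüller and T. M. Surowiec. *On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind.* Set-Valued Var. Anal., 26:631–642, 2018.

[13] J. Jarušek, M. Krbec, M. Rao and J. Sokołowski. *Conical differentiability for evolution variational inequalities.* J. Differential Equations, 193:131–146, 2003.

[14] G. M. Lieberman. *Second Order Parabolic Differential Equations.* World Scientific, 1996.

[15] F. Mignot. *Contrôle dans les inéquations variationnelles elliptiques.* J. Funct. Anal., 22:130–185, 1976.

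[16] M. Pierre. *Problèmes d'évolution avec contraintes unilatérales et potentiels paraboliques.* Comm. Partial Differential Equations, 4:1149–1197, 1979.

[17] H. Shahgholian, N. Uraltseva and G. S. Weiss. *A parabolic two-phase obstacle-like equation.* Adv. Math., 221:861–881, 2009.

[18] G. Wachsmuth. *Maximal monotone operators with non-maximal monotone graphical limit.* Examples and Counterexamples, 2:100073, 2022.
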